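# The Cost of Faulty Gates in Entanglement-Assisted Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belzig, Christandl and Müller-Hermes proved that the fault-tolerant entanglement-assisted capacity of a quantum channel tends to the ideal capacity as the gate error $p$ tends to zero. We study the size of the loss in their setting: channels between finitely many qubits, and circuits with fixed wiring under i.i.d. Pauli noise, with classical control taken to be faultless. For every channel and every $p$ below a universal threshold, we give single-letter bounds that determine the loss up to a universal factor and an additive $O(p)$. The loss is $O(p)$ whenever the Choi matrix has full rank. For a non-constant channel with one input qubit it is either $\Theta(p)$ or $\Theta(p\log\frac1p)$, according to a rank criterion. For injective channels whose ideal capacity is attained by a maximally entangled input, we find the exact coefficient of $p\log\frac1p$. In particular, the noiseless qubit channel has fault-tolerant capacity $2-\frac53p\log\frac1p+O(p)$.

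## I. Introduction

The capacity of a channel measures how much information can be sent reliably per use. For a quantum channel $T$ whose sender and receiver share entanglement, it is [3]
$$C^{ea}(T)=\max_\rho I(\rho,T),\qquad I(\rho,T)=I(A':B)_{(\mathrm{id}\otimes T)(\varphi_\rho)} .$$
Here $\varphi_\rho$ purifies the input state $\rho$, and logarithms have base two.

This formula presumes perfect encoding and decoding devices. Christandl and Müller-Hermes [2] introduced capacities for which every gate of these devices fails with probability $p$. The entanglement-assisted version $C^{ea}_{\mathcal F(p)}(T)$ is due to Belzig, Christandl and Müller-Hermes [1]. Their main result [1, Theorem VI.4] bounds the *loss*
$$\Delta_p(T)=C^{ea}(T)-C^{ea}_{\mathcal F(p)}(T)$$
by $4f_1(p)C^{ea}(T)/C(T)+f_2(p)$, where $C(T)$ is the unassisted capacity. The functions displayed there have orders $p\log\frac1p$ and $\sqrt p\log^2\frac1p$, respectively.

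Wolff et al. [4] made this convergence uniform in each dimension by bounding $C^{ea}/C$. Belzig and Yamasaki [5] obtained higher rates from concatenated Hamming codes, allowing local stochastic Pauli noise but assuming that the entanglement is supplied already encoded. Christandl, Fawzi and Goswami [6] developed fault-tolerant input and output under general noise. To our knowledge, these works leave the order of $\Delta_p(T)$ for a given channel undetermined. The converse stated in [1] accounts only for a loss linear in $p$.

We work with the gates, noise and unencoded entanglement of [1], under two conventions spelled out in Section II-A. For every channel from $j_1$ to $j_2$ qubits and every $p\le p_*$, we prove
$$\max_\beta C^{ea}\big(\Lambda_\beta\circ T\circ D_{Kp}^{\otimes j_1}\big)-K(j_1+j_2)p\;\le\;C^{ea}_{\mathcal F(p)}(T)\;\le\;\max_\beta C^{ea}\big(\Lambda_\beta\circ T\circ D_{p}^{\otimes j_1}\big). \tag{1}$$
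The constants $K$ and $p_*$ are universal, $D_p$ is the depolarizing channel, and $\Lambda_\beta$ applies to each output qubit $i$ a Pauli error $\beta_i\in\{X,Z\}$ with probability about $p/3$.

It follows that the loss is $O(p)$ for channels with a full-rank Choi matrix, which form an open dense set. We also obtain the order of the loss for every channel with one input qubit.

For injective channels with a maximally entangled optimal input, we determine the leading coefficient. For example, every unitary channel $U$ on $j$ qubits satisfies
$$C^{ea}_{\mathcal F(p)}(U)=2j-\tfrac{5j}{3}\,p\log\tfrac1p+O(p). \tag{2}$$
Thus no bound on the loss that depends only on the dimensions can have order below $p\log\frac1p$, although a generic channel loses less.

Three ingredients give the achievable rates. Section II removes the correlations between interface errors, which are responsible for the square root in [1]. It also gives an interface that detects all harmful single faults except one. Section III reduces the communication needed to distill an ebit from order $p\log\frac1p$ to order $p$. Section IV proves (1), and Section V derives the asymptotics.

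## II. Fault-tolerant interfaces for communication

### A. Circuits, noise and capacity

As in [1], [2], a circuit is a fixed diagram of *locations*. These are identity, Pauli, Hadamard, $\pi/8$ and CNOT gates, preparations and measurements in the computational basis, and discarding operations. Write $\mathrm{Ad}_\sigma(\rho)=\sigma\rho\sigma^\dagger$. The noise model $\mathcal F(p)$ inserts
$$D_p=(1-p)\,\mathrm{id}+\tfrac p3(\mathrm{Ad}_X+\mathrm{Ad}_Y+\mathrm{Ad}_Z)$$
on each output qubit of a gate or preparation, and before each measurement or discarding. The noisy version of a circuit $\Gamma$ is $[\Gamma]_{\mathcal F(p)}$.

A converse requires two conventions to be explicit.

* **(C1)** Classical computation is faultless and takes no time. Classical data may select which of $\mathbb 1,X,Y,Z$ is applied at a Pauli location, select a prepared basis state, or replace any other unitary gate by the identity. They change neither the wiring nor the noise.
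* **(C2)** Every qubit line contains a location. A qubit that is handed on unchanged passes through an identity gate.

A line follows the control, or the target, through each CNOT. Our constructions place noisy identity gates on qubits that wait between locations, so they use no noiseless memory.

A coding scheme consists of an encoder circuit and a decoder circuit, connected by $T^{\otimes n}$ and sharing $O(n)$ copies of the two-qubit maximally entangled state $\phi_+$. Each half of a pair is noiseless until its first location. The capacity $C^{ea}_{\mathcal F(p)}(T)$ is the supremum of the rates achievable with vanishing maximal error [1, Section III-B]. Throughout, $T$ maps $j_1$ qubits to $j_2$ qubits.

For $p\le3/4$, define $q\le1/2$ by $(1-2q)^2=1-4p/3$, and put
$$\Lambda_\sigma=(1-q)\,\mathrm{id}+q\,\mathrm{Ad}_\sigma .$$
Then $q\le p$ and $q=p/3+O(p^2)$. Comparing the actions on Pauli matrices gives
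$$D_p=\Lambda_X\circ\Lambda_Y\circ\Lambda_Z, \tag{3}$$
and the factors commute. For $\beta\in\{X,Z\}^j$ we write $\Lambda_\beta=\bigotimes_i\Lambda_{\beta_i}$. Pauli operators on $n$ qubits are labelled $\sigma_v$ with $v\in\mathbb F_2^{2n}$.

### B. Interfaces with independent errors

Let $\Gamma_l$ be the implementation of $\Gamma$ in level $l$ of the concatenated Steane code. Each of its output blocks ends with an error correction $\mathrm{EC}_l$. Let $\pi_l$ be the ideal channel that decodes a block and discards the syndrome. We use the following known facts. The interfaces in them go back to [8].

**Theorem II.1 (Known properties of the concatenated code).** *There are constants $p_0>0$ and $c\ge1$, and circuits $\mathrm{Enc}_l$ and $\mathrm{Dec}_l$ between a qubit and a code block, such that the following hold for $p\le\min\{p_0/2,1/(2c)\}$.*

1. *([7]; [2, Section II].) If $\Gamma$ is a fixed circuit preparing a $k$-qubit state, then the fault pattern $F$ satisfies $\pi_l^{\otimes k}\circ[\Gamma_l]_F=\Gamma$ with probability tending to one as $l\to\infty$.*
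2. *([2, Theorem III.3].) With probability at least $1-2cp$, we have $[\mathrm{Dec}_l\circ\mathrm{EC}_l]_F=\pi_l\circ[\mathrm{EC}_l]_F$.*
3. *([1, Lemma II.3].) There are qubit channels $N_l=(1-2cp)\,\mathrm{id}+2cp\,N_l'$, with $N_l'$ a channel, such that every fixed circuit $\Gamma$ with $a+b$ input qubits and classical output satisfies*
$$\Big\|\big[\Gamma_l\circ(\mathrm{Enc}_l^{\otimes a}\otimes\mathrm{EC}_l^{\otimes b})\big]_{\mathcal F(p)}-\Gamma\circ\big(N_l^{\otimes a}\otimes(\pi_l\circ[\mathrm{EC}_l]_{\mathcal F(p)})^{\otimes b}\big)\Big\|_{1\to1}\xrightarrow{l\to\infty}0 .$$

The norm is the largest trace distance over input states. Adding a reference system of dimension $d$ increases it by a factor of at most $2d^2$, as one sees by expanding the input in blocks. The convergence therefore persists with any reference whose size is independent of $l$.

From now on,
$$0<p\le\min\{p_0/2,\;1/(2400c)\},\qquad r=12cp\le1/200 .$$
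In [1], [2], [6], errors on different output qubits can be correlated through their syndromes. We avoid this by teleporting each output through its own half-decoded Bell pair, a resource that Knill [9] used for state injection.

**Theorem II.2 (Independent interface errors).** *Let $\Phi$ be a channel with $a$ input qubits, $b$ output qubits, and possibly classical input and output. For every $\eta>0$ there is a circuit $\widehat\Phi$ with*
$$\big\|[\widehat\Phi]_{\mathcal F(p)}-D_r^{\otimes b}\circ\Phi\circ D_r^{\otimes a}\big\|_\diamond\le\eta .$$

*Proof.* Fix a circuit $\Gamma$ with the same inputs and outputs as $\Phi$, which loads its classical input by Pauli gates. We surround $\Gamma_l$ with the following operations.

On each input qubit, apply a uniformly random Pauli gate, then $\mathrm{Enc}_l$, then the same Pauli gate at the logical level. The random bits come from preparing and measuring $|+\rangle$, and Pauli faults do not bias them.

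For each output qubit, run a separate *module* just before it is needed. The module prepares $\phi_+$ at level $l$. Its second block waits for the duration of a logical Bell measurement and then passes through $\mathrm{Dec}_l$. Its first block and the output block of $\Gamma_l$ undergo a logical Bell measurement. One Pauli gate then applies the teleportation correction to the decoded qubit.

Let $\tau_l$ be the two-qubit state obtained by applying $\pi_l$ to the first block of a noisy module. Parts 1 and 2 of Theorem II.1 and a union bound give
$$\langle\phi_+|\tau_l|\phi_+\rangle\ge1-2cp-o(1).$$
The modules have no inputs and disjoint sets of locations, so their joint state is a product.

Fix the classical input and the random bits. Apply part 3 to the circuit formed by the logical Pauli gates, $\Gamma$ and the Bell measurements, taking as the $\mathrm{EC}_l$ the final error corrections of the modules' first blocks. The $b$ decoded qubits, together with a reference for the $a$ inputs, have dimension independent of $l$. After averaging over the random bits, the whole noisy circuit is therefore within $o(1)$, in diamond norm, of
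$$Q_l^{\otimes b}\circ\Gamma\circ P_l^{\otimes a}.$$
Here $P_l$ is the Pauli twirl of $N_l\circ D_p$, and $Q_l$ is teleportation through $\tau_l$ followed by $D_p$. Teleportation through $\tau_l$ is a Pauli channel whose probabilities are the Bell-diagonal entries of $\tau_l$ [10].

Thus $P_l$ and $Q_l$ are Pauli channels that do not depend on $\Gamma$. For large $l$, their error probabilities are at most $\epsilon=4cp$. Pass to a subsequence on which they converge to $P$ and $Q$.

It remains to make the noise depolarizing. The channel $P$ multiplies $X,Y,Z$ by numbers $\lambda_1,\lambda_2,\lambda_3\in[1-2\epsilon,1]$, while $D_r$ multiplies them by $\lambda=1-4\epsilon\le(1-2\epsilon)^2$. Hence $\mu_i=\lambda/\lambda_i$ lies in $[\lambda,\sqrt\lambda]$. The unital map $P'$ with multipliers $\mu_i$ has Pauli weights
$$\tfrac14(1+\mu_1+\mu_2+\mu_3)\ge0,\qquad \tfrac14(1+\mu_i-\mu_j-\mu_k)\ge\tfrac14(1-\sqrt\lambda)^2\ge0 ,$$
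where $\{i,j,k\}=\{1,2,3\}$. So $P'$ is a channel with $P'\circ P=D_r$. Likewise, there is a channel $Q'$ with $Q\circ Q'=D_r$.

By universality of the gate set, choose $\Gamma$ within $\eta/2$ of $Q'^{\otimes b}\circ\Phi\circ P'^{\otimes a}$. Then choose $l$ large in the subsequence. ∎

### C. An interface that detects faults

An error of probability $p$ can cost order $p\log\frac1p$ bits when its position is unknown, but only order $p$ when the receiver knows its position. We therefore precede the receiver's interface by an encoder for a four-qubit error-detecting code. Such codes are central to [9], and counting undetected single faults is familiar from state injection [11].

**Lemma II.3 (Detecting interface).** *For each $\beta\in\{X,Z\}$ there are a circuit $G_\beta$ from one qubit to four and an ideal channel $M_\beta$ such that*
$$M_\beta\circ D_r^{\otimes4}\circ[G_\beta]_{\mathcal F(p)}=\mathcal W_\beta\circ\Lambda_\beta,\qquad \mathcal W_\beta(\rho)=\sum_{w,s}\Pr[W=w,S=s]\;\sigma_w\rho\sigma_w\otimes|s\rangle\langle s| .$$
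*The random variables $W\in\mathbb F_2^2$ and $S\in\mathbb F_2^3$ satisfy $H(W|S)\le c_1p$ for a universal constant $c_1$.*

*Proof.* Let $\beta=Z$, and call the input qubit 1. Prepare $\phi_+$ on qubits 2 and 3, and $|+\rangle$ on qubit 4. Apply a CNOT from 1 to 2, which is the first location on qubit 1. In the next step, apply a CNOT from 4 to 1. The stabilizers evolve as follows.

| Stage | Stabilizer generators |
|---|---|
| before the two gates | $X_2X_3,\quad Z_2Z_3,\quad X_4$ |
| between them | $X_2X_3,\quad Z_1Z_2Z_3,\quad X_4$ |
| after them | $X_2X_3,\quad Z_1Z_2Z_3Z_4,\quad X_1X_4$ |

The channel $M_Z$ undoes the two gates, measures the generators in the first row, and outputs qubit 1 with the syndrome.

Decompose every $D_p$ and $D_r$ as in (3). This gives a fixed number $k$ of independent elementary faults, each a single-qubit Pauli error of probability at most $r$. All gates are Clifford gates. Each fault therefore contributes an output error $w$ and a syndrome $s$, and these contributions add.

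A fault in the first stage affects only the ancillas and has $w=0$. A fault in the third stage anticommutes with a generator and has $s\ne0$. A fault in the second stage has $s\neq0$ unless it is $X_4$, which acts trivially, or $Z_1$. Exactly one elementary fault is a $Z_1$ in the second stage. It commutes with the first CNOT and yields the factor $\Lambda_Z$.

Let $(W,S)$ be the total contribution of all other faults. The event $\{S=0,W\ne0\}$ needs at least two of them, so
$$\Pr[S\ne0]\le kr,\qquad\Pr[S=0,W\ne0]\le(kr)^2 .$$
Let $W'=W$ if $S=0$, and $W'=0$ otherwise. The binary entropy satisfies $h(x)\le2\sqrt x$, so for $kr\le1$,
$$H(W|S)\le H(W')+H(W|S,W')\le 2kr+2(kr)^2+2kr\le6kr .$$
For $kr>1$ the last bound is trivial. Take $c_1=72kc$.

For $\beta=X$, reverse both CNOTs and prepare $|0\rangle$ on qubit 4. This exchanges $X$ and $Z$ in the argument. ∎

Suppose $\mathcal W_\beta$ acts on one qubit of a system $B$ and produces $\tilde BS$. Knowing $W$ allows the error to be undone, and $W$ is classical. For any other system $V$, the chain rule therefore gives
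$$I(V:B)=I(V:\tilde BSW)\le I(V:\tilde BS)+H(W|S)\le I(V:\tilde BS)+c_1p. \tag{4}$$

## III. Entanglement distillation with little communication

The interfaces turn the shared pairs into states $\phi_\epsilon=(\mathrm{id}\otimes D_\epsilon)(\phi_+)$. As in [1], we distill these and send the required messages through $T$. Ordinary hashing [12] sends order $\epsilon\log\frac1\epsilon$ bits per ebit. We save the logarithm by consuming more pairs, which cost nothing here.

The protocol adapts the nested linear codes of Wyner–Ziv coding [13] to stabilizer measurements. The analogous trade-off for common randomness is due to Ahlswede and Csiszár [14], and general communication trade-offs for distillation are studied in [15].

**Theorem III.1 (Distillation with linear communication cost).** *Let $0<\epsilon\le1/100$. Local operations and at most $12\epsilon k$ bits of one-way communication convert $\phi_\epsilon^{\otimes2k}$ into $\phi_+^{\otimes k}$, with error tending to zero as $k\to\infty$.*

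*Proof.* Let $\nu_x$ be the error distribution of $D_x$ on $\mathbb F_2^2$. Its entropy is $f(x)=h(x)+x\log3$. Put $H_0=f(1/16)\in(0.436,0.437)$.

The convolution $\nu_{1/16}*\nu_\epsilon$ equals $\nu_x$ with $x=1/16+11\epsilon/12$. Since $f$ is concave and $f'(1/16)=\log45<5.5$, its entropy is at most $H_0+5.5\epsilon$. Set
$$n=2k,\qquad m_1=\lfloor n(H_0-0.2\epsilon)\rfloor,\qquad m=\lceil n(H_0+5.7\epsilon)\rceil .$$
For large $k$, we have $m\le k$ and $m-m_1\le12\epsilon k$.

Given a Clifford unitary $U$, let $g_i=UZ_iU^\dagger$ for $i\le m$. Let $S:\mathbb F_2^{2n}\to\mathbb F_2^m$ be the associated syndrome map, and let $S_1$ consist of its first $m_1$ coordinates. Both maps are onto. For uniformly random $U$ and $v\neq0$,
$$\Pr[Sv=0]=\frac{2^{2n-m}-1}{2^{2n}-1}\le2^{-m},$$
and similarly for $S_1$. Both are thus two-universal hash functions.

A two-universal hash of an i.i.d. string is asymptotically uniform at rates below its entropy, and determines the string with vanishing error at rates above its entropy [17]. Both statements hold on average over the hash function. We can therefore fix $U$ such that, for independent $u\sim\nu_{1/16}^{\otimes n}$ and $e\sim\nu_\epsilon^{\otimes n}$:

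* (a) $S_1u$ is within total variation distance $o(1)$ of uniform;
* (b) $u+e$ can be recovered from $S(u+e)$ with probability $1-o(1)$.

Write the shared state as $(\mathbb 1\otimes\sigma_e)|\Omega\rangle$, with $|\Omega\rangle=|\phi_+\rangle^{\otimes n}$ and $e\sim\nu_\epsilon^{\otimes n}$. Let $\Pi_s$ be the joint eigenprojectors of the $g_i$.

The sender measures the $g_i$. Her outcome $s$ is uniform and independent of $e$. She draws $u$ from $\nu_{1/16}^{\otimes n}$, conditioned on $S_1u$ being the first $m_1$ bits of $s$, and applies $\sigma_u$. With $t=s+Su$, the state is now proportional to
$$(\sigma_u\Pi_s\otimes\sigma_e)|\Omega\rangle=(\Pi_t\sigma_u\otimes\sigma_e)|\Omega\rangle\;\propto\;(\mathbb 1\otimes\sigma_{u+e}\Pi_t^{\mathsf T})|\Omega\rangle .$$
The first $m_1$ bits of $t$ vanish, so she can communicate $t$ with $m-m_1$ bits.

The receiver measures the $g_i^{\mathsf T}$ and obtains $t+S(u+e)$. The sampled $u$ is independent of $e$, and by (a) its law is within $o(1)$ of $\nu_{1/16}^{\otimes n}$. By (b), he identifies and undoes $\sigma_{u+e}$ with probability $1-o(1)$. Finally, $U^\dagger\otimes U^{\mathsf T}$ maps the resulting state to $|t\rangle|t\rangle\otimes|\phi_+\rangle^{\otimes(n-m)}$, and $n-m\ge k$. ∎

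**Corollary III.2 (Assistance by noisy pairs).** *Let $N$ be a channel with $j$ input qubits, and let $0<\epsilon\le1/100$. With ideal devices and linearly many copies of $\phi_\epsilon$, every rate below $C^{ea}(N)-12\epsilon j$ is achievable.*

*Proof.* We may assume $C^{ea}(N)>12\epsilon j$. Then $N$ is not constant, so its unassisted capacity is positive. Fix $E>j$ and $R$ with $12\epsilon E<R<C^{ea}(N)$. By [3], [15], there are codes with vanishing maximal error that send $nR$ bits using $n$ copies of $N$ and $nE$ ebits.

Use $L$ such blocks, each with its own run of Theorem III.1. The sender first performs her part of all the distillations. For $i<L$, block $i$ reserves $12\epsilon En$ bits for the distillation message of block $i+1$. The message of block 1 is sent by an unassisted code on $\gamma n$ further channel uses, where $\gamma$ is independent of $n$ and $L$.

The receiver distills and decodes the blocks in order. For fixed $L$, the total error vanishes as $n\to\infty$, and the limiting rate is at least $(R-12\epsilon E)L/(L+\gamma)$. Let $L\to\infty$, $R\to C^{ea}(N)$ and $E\to j$. ∎

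## IV. A coding theorem and a converse for every channel

Define the single-letter quantity
$$\Psi_p(T,x)=\max_{\beta\in\{X,Z\}^{j_2}}C^{ea}\big(\Lambda_\beta\circ T\circ D_x^{\otimes j_1}\big),$$
where $p$ enters through $\Lambda_\beta$. By data processing, it is non-increasing in $x\in[0,3/4]$.

**Theorem IV.1 (Two-sided bound).** *There are universal constants $K\ge1$ and $p_*>0$ such that, for every channel $T$ from $j_1$ to $j_2$ qubits and every $0<p\le p_*$,*
$$\Psi_p(T,Kp)-K(j_1+j_2)p\;\le\;C^{ea}_{\mathcal F(p)}(T)\;\le\;\Psi_p(T,p).$$

**Corollary IV.2 (The loss up to a universal factor).** *Let $0<p\le p_*$ and $\delta_p(T)=C^{ea}(T)-\Psi_p(T,p)$. Then*
$$\delta_p(T)\le\Delta_p(T)\le K\delta_p(T)+O(p), \tag{5}$$
*where the implied constant depends only on $j_1$ and $j_2$. If $s=K(j_1+j_2)p\le1/2$, then also*
$$C^{ea}_{\mathcal F(p)}(T)\ge(1-s)\,C^{ea}(T)-h(s)-s. \tag{6}$$

The converse rests on two lemmas. The first isolates the fault left undetected in Lemma II.3 and shows that no circuit avoids it.

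**Lemma IV.3 (Noise at a decoder input).** *Every noisy decoder equals some channel preceded by $\Lambda_X$ or $\Lambda_Z$ on each input qubit. The choices depend only on the circuit diagram.*

*Proof.* Consider the first location on an input qubit. A measurement or discarding is preceded by $D_p$. For a single-qubit gate, the subsequent $D_p$ commutes with the gate. In both cases (3) provides a factor $\Lambda_Z$ at the input.

For a CNOT, the subsequent factor $\Lambda_Z$ on the control commutes with the gate, as does the factor $\Lambda_X$ on the target. These commutations hold for every value of the classical controls. Distinct inputs use distinct noise factors. ∎

The second lemma is the usual chain-rule converse [18], with one term retained for use in Section V.

**Lemma IV.4 (Chain-rule bound).** *Consider an ideal entanglement-assisted scheme that sends $m$ bits over $N_1\otimes\dots\otimes N_n$ with error $\eta$. Let $A'$ be the receiver's share of the entanglement, and let $B_k$ be the output of $N_k$ for a uniform message. Then*
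$$(1-\eta)m-1\le\sum_{k=1}^n\big[C^{ea}(N_k)-I(A':B_k)\big].$$

*Proof.* The message $M$ is independent of $A'$. By Fano's inequality and data processing, the left side is at most
$$I(M:B_1\cdots B_n|A')=\sum_k\big[I(MA'B_{<k}:B_k)-I(A'B_{<k}:B_k)\big].$$
In each summand, the first term is at most $C^{ea}(N_k)$ and the second is at least $I(A':B_k)$. ∎

*Proof of Theorem IV.1.* Put $K=\max\{288c,c_1\}$ and $p_*=\min\{p_0/2,\,1/(2400c),\,1/(2K)\}$.

*Achievability.* Fix $\beta$ and consider the memoryless channel
$$N=\Big(\bigotimes_i\mathcal W_{\beta_i}\Big)\circ\Lambda_\beta\circ T\circ D_r^{\otimes j_1}.$$
We have $(D_r\otimes D_r)(\phi_+)=\phi_\epsilon$ with $0<\epsilon\le2r\le1/100$. Take the ideal scheme of Corollary III.2 for $N$ and $\phi_\epsilon$, and realize it as follows.

1. Implement its encoder by Theorem II.2.
2. Apply $G_{\beta_i}$ to output qubit $i$ of each use of $T$.
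3. Implement by Theorem II.2 the channel that applies the maps $M_{\beta_i}$ and then the ideal decoder.

Up to an arbitrarily small error, each shared qubit passes through $D_r$. By Lemma II.3, each use of $T$ becomes a use of $N$. The noisy circuits therefore reproduce the ideal scheme. Applying (4) to the $j_2$ output qubits gives
$$C^{ea}_{\mathcal F(p)}(T)\ge C^{ea}(N)-24rj_1\ge C^{ea}\big(\Lambda_\beta\circ T\circ D_r^{\otimes j_1}\big)-c_1j_2p-288c\,j_1p .$$
Maximize over $\beta$ and use $r\le Kp$.

*Converse.* By (C2), every encoder output ends with $D_p$. By Lemma IV.3, every channel output then meets $\Lambda_X$ or $\Lambda_Z$. Absorb all other noise into the encoding and decoding maps.

Any fault-tolerant scheme thus becomes an ideal scheme for channels $N_k=\Lambda_{\beta(k)}\circ T\circ D_p^{\otimes j_1}$. Lemma IV.4 bounds its asymptotic rate by $\Psi_p(T,p)$. ∎

*Proof of Corollary IV.2.* The first inequality in (5) is the converse. For the second, let $\beta$ attain $\Psi_p(T,p)$. The channels
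$$D_p^{\otimes j_1}\qquad\text{and}\qquad\big(1-\tfrac1K\big)\mathrm{id}+\tfrac1KD_{Kp}^{\otimes j_1}$$
differ by $O(p^2)$. Convexity of $C^{ea}$ in the channel, Fannes' inequality [16] and $C^{ea}(\Lambda_\beta\circ T)\le C^{ea}(T)$ give
$$\Psi_p(T,p)\le\big(1-\tfrac1K\big)C^{ea}(T)+\tfrac1K\Psi_p(T,Kp)+O\big(p^2\log\tfrac1p\big).$$
Hence $C^{ea}(T)-\Psi_p(T,Kp)\le K\delta_p(T)+O(p)$, and Theorem IV.1 gives (5).

For (6), a union bound shows that $\Lambda_\beta\circ T\circ D_{Kp}^{\otimes j_1}=(1-s)T+sT'$ for some channel $T'$. A receiver who is told which branch occurred has mutual information at least $(1-s)I(\rho,T)$. Withholding this bit costs at most $h(s)$. Now apply Theorem IV.1. ∎

## V. The capacity for small gate error

In this section $T$ is fixed, $p\to0$, and implied constants may depend on $T$. Put $d=2^{j_1}$, and let $J=\sum_{a,b}|a\rangle\langle b|\otimes T(|a\rangle\langle b|)$ be the Choi matrix. We choose $\varphi_\rho$ to be the state of the vector $(\sqrt{\rho^{\mathsf T}}\otimes\mathbb 1)\sum_a|aa\rangle$, so that
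$$\omega_\rho=(\mathrm{id}\otimes T)(\varphi_\rho)=(\sqrt{\rho^{\mathsf T}}\otimes\mathbb 1)\,J\,(\sqrt{\rho^{\mathsf T}}\otimes\mathbb 1).$$
Write $\Pi(\xi)$ for the projector onto the support of $\xi$, and define
$$\Theta_\rho=\mathbb 1\otimes\Pi(T(\rho))-\Pi(\omega_\rho).$$
This is a projector, and it annihilates $\omega_\rho$. The following lemma is proved in the Appendix.

**Lemma V.1 (Expansion of the mutual information).** *Let $N_p=T+p\dot N+O(p^2)$ be channels. For every state $\rho$,*
$$I(\rho,N_p)=I(\rho,T)-k(\rho)\,p\log\tfrac1p+O(p),\qquad k(\rho)=\operatorname{Tr}\big[\Theta_\rho\,(\mathrm{id}\otimes\dot N)(\varphi_\rho)\big].$$
*The function $k$ is smooth on positive definite states, and the remainder is uniform on compact sets of such states.*

### A. The order of the loss

We always have $\operatorname{supp}J\subseteq\mathbb C^d\otimes\operatorname{supp}T(\mathbb 1)$. Equality holds exactly when
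$$\operatorname{rank}J=d\cdot\operatorname{rank}T(\mathbb 1). \tag{7}$$

**Theorem V.2 (Rank criterion).**

1. *If (7) holds, and in particular if $J$ has full rank, then $\Delta_p(T)=O(p)$.*
2. *If (7) fails and every maximizer of $I(\cdot,T)$ is positive definite, then $\Delta_p(T)$ has exact order $p\log\frac1p$.*
3. *If $T$ is non-constant and has one input qubit, then $\Delta_p(T)$ has exact order $p$ when (7) holds, and exact order $p\log\frac1p$ otherwise.*

*Proof.* 1. Let $\rho$ be optimal for $T$. By (7),
$$\Theta_\rho=\big(\mathbb 1-\Pi(\rho^{\mathsf T})\big)\otimes\Pi(T(\mathbb 1)).$$
The first factor annihilates $\varphi_\rho$, so $k(\rho)=0$ for every $\dot N$. Lemma V.1 gives $\Psi_p(T,Kp)\ge C^{ea}(T)-O(p)$, and Theorem IV.1 applies.

2. The upper bound on the loss follows from (6). For the lower bound, put $N_p=T\circ D_p^{\otimes j_1}$, so that $C^{ea}_{\mathcal F(p)}(T)\le C^{ea}(N_p)$. For this family,
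$$k(\rho)=\tfrac13\sum_\sigma\operatorname{Tr}\big[\Theta_\rho\,(\sqrt{\rho^{\mathsf T}}\sigma\otimes\mathbb 1)\,J\,(\sigma\sqrt{\rho^{\mathsf T}}\otimes\mathbb 1)\big],$$
where $\sigma$ ranges over the $3j_1$ single-qubit Pauli errors. Every summand is nonnegative.

Suppose that $\rho>0$ and $k(\rho)=0$. Each of the conjugated matrices is supported in $\mathbb C^d\otimes\operatorname{supp}T(\mathbb 1)$ and is annihilated by $\Theta_\rho$. It is therefore supported in $\operatorname{supp}\omega_\rho$. Since $\rho$ is invertible, $\operatorname{supp}J$ is invariant under every $\sigma\otimes\mathbb 1$. These operators generate the full matrix algebra on the first factor. Hence $\operatorname{supp}J=\mathbb C^d\otimes V$ for some $V$, and a partial trace shows that $V=\operatorname{supp}T(\mathbb 1)$. This contradicts the failure of (7).

So $k$ is bounded below by some $k_0>0$ on a compact neighbourhood of the maximizers that consists of positive definite states. By uniform continuity, the maximizers of $I(\cdot,N_p)$ lie in this neighbourhood for small $p$. Lemma V.1 gives
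$$C^{ea}(N_p)\le C^{ea}(T)-k_0\,p\log\tfrac1p+O(p).$$

3. Here $C^{ea}(T)>0$, whereas pure inputs give zero mutual information. All maximizers are therefore positive definite. Moreover, $T\circ D_p$ is a mixture of $T$ and a constant channel, the latter with weight $4p/3$. Convexity gives $\Delta_p(T)\ge\frac43p\,C^{ea}(T)$. Combine this with parts 1 and 2. ∎

### B. The exact leading coefficient

Let $\rho_*=\mathbb 1/d$, and let $\omega=J/d$ be the Choi state on the $j_1+j_2$ qubits of $A'B$. For a Pauli operator $\sigma$ on one of these qubits, put
$$w(\sigma)=\operatorname{Tr}[\Theta_{\rho_*}\,\sigma\omega\sigma]\in[0,1].$$
Define
$$\kappa(T)=\frac13\sum_{i\in A'}\big(w(X_i)+w(Y_i)+w(Z_i)\big)+\frac13\sum_{i\in A'B}\min\{w(X_i),w(Z_i)\}.$$

**Theorem V.3 (Exact leading term).** *Suppose that $T$ is injective as a linear map and that $\rho_*$ maximizes $I(\cdot,T)$. Then*
$$C^{ea}_{\mathcal F(p)}(T)=C^{ea}(T)-\kappa(T)\,p\log\tfrac1p+O(p).$$

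By covariance and concavity, the hypotheses hold for unitary channels, injective Pauli channels and injective unital qubit channels. For a unitary channel on $j$ qubits, every $w(\sigma)$ equals one, which gives (2). For $0<t<1/2$, the channel $(1-t)\,\mathrm{id}+t\,\mathrm{Ad}_Z$ has $\kappa=2/3$, whereas $(1-t)\,\mathrm{id}+t\,\mathrm{Ad}_Y$ has $\kappa=4/3$. The difference reflects the two axes singled out by the CNOT gate.

*Proof.* For $\alpha\in\{X,Z\}^{j_1}$ and $\beta\in\{X,Z\}^{j_2}$, put
$$N_{\alpha\beta}=\Lambda_\beta\circ T\circ D_p^{\otimes j_1}\circ\Lambda_\alpha .$$
We show that, for small $p$,
$$\max_{\alpha,\beta}I(\rho_*,N_{\alpha\beta})-c_1(j_1+j_2)p\;\le\;C^{ea}_{\mathcal F(p)}(T)\;\le\;\max_{\alpha,\beta}C^{ea}(N_{\alpha\beta}), \tag{8}$$
and then expand both sides.

*Step 1: achievability.* The sender performs superdense coding directly on the physical pairs. To send a letter $u\in\mathbb F_2^{2j_1}$, she applies $\sigma_u$ to her halves of $j_1$ pairs, using one location per qubit, and feeds them into $T$.

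The receiver applies $G_{\alpha_i}$ to his halves and $G_{\beta_i}$ to the channel outputs. By Theorem II.2 and Lemma II.3, he can then perform any measurement, to arbitrary accuracy, on the states obtained by applying the maps $\mathcal W$ to all qubits of
$$\big(\Lambda_\alpha\otimes(\Lambda_\beta\circ T\circ D_p^{\otimes j_1}\circ\mathrm{Ad}_{\sigma_u})\big)(\varphi_{\rho_*})=(\mathrm{Ad}_{\sigma_u}\otimes N_{\alpha\beta})(\varphi_{\rho_*}).$$
The displayed states all have the same entropy, and their uniform average is $\rho_*\otimes N_{\alpha\beta}(\rho_*)$. Their Holevo information is thus $I(\rho_*,N_{\alpha\beta})$. By (4), the maps $\mathcal W$ reduce it by at most $c_1(j_1+j_2)p$.

Every rate below the Holevo information of a classical-quantum channel is achievable [16], and choosing the codeword is a classical computation. This proves the left inequality in (8).

*Step 2: converse.* Take any scheme and follow each encoder output backwards along its line. There are three cases.

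**(i)** The last location is a preparation, or it is preceded on its line by another location. A prepared basis state is invariant under $\Lambda_Z$. In the other situation, $D_p$ acts before the last gate, and a factor $\Lambda_X$ or $\Lambda_Z$ can be moved forward through that gate, as in Lemma IV.3. Either way, the line ends with $D_p\circ\Lambda_{\alpha_i}$ for some $\alpha_i\in\{X,Z\}$.

**(ii)** The line starts at a shared pair and has a single location, which is an identity or Pauli gate. Lemma IV.3 provides a factor $\Lambda_{\alpha_i}$ on the receiver's half. On $\phi_+$, this equals the same factor on the sender's half. There it commutes with her Pauli gate, so the line again ends with $D_p\circ\Lambda_{\alpha_i}$.

**(iii)** The line starts at a shared pair and has a single location, which is a Hadamard, $\pi/8$ or CNOT gate. Let $a$ be this qubit and $a'$ its partner. Immediately after the gate, before its noise, their state has maximally mixed marginals and rank at most two. Indeed, for a single-qubit gate, (C1) makes it a mixture of at most two maximally entangled states. For a CNOT, it is supported on $Z_aZ_{a'}=1$ if $a$ is the control, and on $X_aX_{a'}=1$ if $a$ is the target. Hence $I(a:a')\ge1$.

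Call a channel use *exceptional* if it has an input of type (iii). All the noise factors selected above are distinct from one another and from those that Lemma IV.3 provides on the channel outputs. We may therefore regard the scheme as an ideal scheme in which each ordinary use is some $N_{\alpha\beta}$ and each exceptional use is $T\circ D_p^{\otimes j_1}$.

For an exceptional use, the joint state $\xi$ of its input $A$ and the partner qubit $a'$ lies in the compact set defined by $I(A:a')\ge1$. On this set $(T\otimes\mathrm{id})(\xi)$ is never a product state. Otherwise it would equal $(T\otimes\mathrm{id})(\xi_A\otimes\xi_{a'})$, and injectivity would force $\xi$ to be a product.

By compactness and continuity, there is a $\gamma>0$, depending only on $T$, such that $I(a':B_k)\ge\gamma$ for every exceptional use $k$ once $p$ is small. Such a use contributes at most $C^{ea}(T)-\gamma$ in Lemma IV.4. For small $p$ this is less than $\max_{\alpha,\beta}C^{ea}(N_{\alpha\beta})$, which also bounds the contribution of each ordinary use. This proves (8).

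*Step 3: expansion.* Apply Lemma V.1 to $N_{\alpha\beta}$. Since $q=p/3+O(p^2)$, each Pauli error has first-order weight $p/3$. On $\varphi_{\rho_*}$, an input error can be moved to the reference system. Hence
$$k_{\alpha\beta}(\rho_*)=\frac13\sum_{i\in A'}\big(w(X_i)+w(Y_i)+w(Z_i)+w(\alpha_i)\big)+\frac13\sum_{i\in B}w(\beta_i),$$
where $\alpha_i$ and $\beta_i$ act on qubit $i$. The minimum over $\alpha$ and $\beta$ is $\kappa(T)$. The left side of (8) therefore has the claimed expansion.

For the right side, write $I(\rho,T)=H(T(\rho))+H(B|E)$, where $E$ is the environment of a Stinespring dilation. The second term is concave in $\rho$. The first is strongly concave, by Pinsker's inequality and injectivity. So there is a $\mu>0$ with
$$I(\rho,T)\le C^{ea}(T)-\mu\|\rho-\rho_*\|_1^2 .$$
Maximizers $\rho_p$ of $I(\cdot,N_{\alpha\beta})$ consequently converge to $\rho_*$. Near $\rho_*$, the function $k_{\alpha\beta}$ has some Lipschitz constant $\ell$. With $x=\|\rho_p-\rho_*\|_1$, Lemma V.1 gives
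$$C^{ea}(N_{\alpha\beta})\le C^{ea}(T)-\kappa(T)\,p\log\tfrac1p+\big(\ell xp\log\tfrac1p-\mu x^2\big)+O(p).$$
The bracket is at most $(\ell p\log\frac1p)^2/(4\mu)=O(p)$. ∎

## VI. Conclusion and open problems

Under i.i.d. Pauli noise and conventions (C1) and (C2), a single-letter expression determines the loss of entanglement-assisted capacity up to a universal factor and an additive $O(p)$. It involves only the faults of the gates adjacent to the channel. Protecting and distilling the shared entanglement costs just $O(p)$.

Several questions remain open. We have not found the leading coefficient outside the hypotheses of Theorem V.3. For amplitude damping, for example, we obtain only the order of the loss. The coefficient $\kappa(T)$ is specific to the gate set and conventions used here, and adaptive wiring may change it. We have not optimized $K$ or $p_*$, or determined the coefficient of $p$ when the loss is linear. Finally, our arguments use the independence of faults and do not cover correlated or coherent gate noise.

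## Appendix: Proof of Lemma V.1

Let $\xi_p=\xi+p\dot\xi+O(p^2)$ be states, and suppose the nonzero eigenvalues of $\xi$ are at least $\lambda>0$. By Weyl's inequality, these eigenvalues move by $O(p)$, so their contribution to the entropy changes by $O(p)$.

The remaining eigenvalues of $\xi_p$ are nonnegative and $O(p)$. By first-order perturbation theory, their sum is $p\operatorname{Tr}[(\mathbb 1-\Pi(\xi))\dot\xi]+O(p^2)$. Each such eigenvalue $x$ satisfies
$$-x\log x=x\log\tfrac1p-p\cdot\tfrac xp\log\tfrac xp=x\log\tfrac1p+O(p).$$
Therefore
$$H(\xi_p)=H(\xi)+\operatorname{Tr}\big[(\mathbb 1-\Pi(\xi))\dot\xi\big]\,p\log\tfrac1p+O(p).$$
The implied constant depends only on $\lambda$, the dimension and the bounds on the perturbation.

Apply this to $N_p(\rho)$ and to $(\mathrm{id}\otimes N_p)(\varphi_\rho)$, and subtract. The entropy of $A'$ does not depend on $p$, so the stated expansion follows.

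For positive definite $\rho$, the matrices $\omega_\rho$ and $T(\rho)$ depend smoothly on $\rho$ and have the constant ranks $\operatorname{rank}J$ and $\operatorname{rank}T(\mathbb 1)$. Their support projectors are therefore smooth, and their nonzero eigenvalues are bounded below on compact sets. This proves the remaining assertions. ∎
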